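# CURVATURE FOR LEARNED REPRESENTATIONS: WHEN DOES COLLABORATION NEED IT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over a fixed representation, a client's curvature (its feature covariance) governs how it should use information from other clients. We study its role when the representation must also be learned. Clients have Gaussian features in $\mathbb R^d$, with client-specific covariances between $I$ and $\kappa I$. Their regression heads lie in an unknown $k$-dimensional subspace, and each client holds $t$ samples. The server sees only approximate population averages, as in the statistical query model.

If every client knows its own curvature, $t=O(k)$ samples give small constant risk at a cost polynomial in $d$ and $\kappa$. Without curvature we prove a threshold, for populations that are invariant under rotations fixing the subspace: for large $k$, polynomial cost is possible if and only if $t\ge k^{1+\Omega(1)}$. When $t=k^{1+\gamma}$ with $0<\gamma\le1$, $k$ is large and fixed, and $\kappa=d^2\to\infty$, the optimal cost is $d^{\Theta(1/\gamma)}$.

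The lower bound holds against arbitrary predictors, although $\tilde O(dk)$ clients suffice statistically. Curvature therefore has superpolynomial value in this model. The matching algorithm uses the invariance assumption, and removing that assumption remains open.

## 1 INTRODUCTION

Personalized federated learning often trains one shared representation together with a small head for each client (Collins et al., 2021). With a $k$-dimensional representation, each client should need about $k$ samples, however large the input dimension $d$ is. Efficient methods deliver such guarantees for isotropic features (Tripuraneni et al., 2021). When clients have different feature covariances, the usual remedy is local whitening, which takes order $d$ samples per client (Zhang et al., 2024).

Anonymous (2027) showed that, over a fixed representation, a transferred least-squares update depends on the recipient's distribution only through its curvature and a cross-moment. That work leaves jointly learned representations open. In this setting a client with $t\ll d$ samples cannot estimate its own curvature. This leads to our question: *can clients learn a representation efficiently without knowing their curvatures, and how many local samples does it take?*

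The answer comes from a random-matrix effect. After a client normalizes its batch, the representation may be visible only as one outlying singular value of a roughly $t\times k$ matrix. The other singular values can cancel that outlier in all moments up to order $r$ when $(t/k)^{r/2}\lesssim k$. This gives a transition at $t\asymp k^{1+2/r}$, which we establish from both sides.

Our results concern Gaussian clients and protocols that communicate through approximate averages.

- **A separation.** Known curvature gives polynomial cost with $O(k)$ local samples. Without it, $k^{1+o(1)}$ local samples force superpolynomial cost, even at condition number $d^{1+\varepsilon}$.
- **An algorithm.** For rotation-invariant populations, $O(k^{1+2/r})$ local samples suffice without curvature, at cost $(d\kappa)^{O(r)}$. The local sample size is independent of $d$ and $\kappa$, and heads may depend on curvature.
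- **A threshold.** The hard populations are themselves invariant. The two results therefore identify which local sample sizes permit polynomial cost on this class.

## 2 PROBLEM FORMULATION AND THE ROLE OF CURVATURE

**Clients and populations:** A client is a pair $(H,x)$ consisting of a curvature matrix and a head. Its samples are independent copies of
$$\phi\sim N(0,H),\qquad y=\phi^\top x+\xi,$$
where $\xi\sim N(0,1)$ is independent of $\phi$. A *batch* consists of $t$ samples. A *population* is a probability law on clients.

**Assumption 1.** *There is a $k$-dimensional subspace $S\subset\mathbb R^d$ such that, almost surely, $x\in S$, $I\preceq H\preceq\kappa I$ and $x^\top Hx\le2$.*

A *personalization rule* $A$ maps a batch and a test feature to a prediction. It need not be linear. Its risk is $\mathbb E(A(\text{batch},\phi)-\phi^\top x)^2$ for a fresh client.

**Aggregation protocols:** The server adaptively chooses $N$ functions $f$ from batches to $[-1,1]$. For each one it receives a number within $\tau$ of the population mean of $f$. It then outputs a personalization rule. Guarantees must hold for all valid answers, and the *cost* is $\max\{N,1/\tau\}$.

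This is the statistical query model (Kearns, 1998) with a whole batch as one observation. It permits arbitrary local computation and arbitrary server computation. Averaging over $O(\tau^{-2}\log N)$ fresh clients per query implements it with high probability. We call these protocols *curvature-free*. In a *curvature-aware* protocol, $f$ may also depend on the client's own $H$.

**What does curvature provide?** The next result uses standard arguments and supplies the two benchmarks.

**Proposition 1 (Benchmarks).** *Let Assumption 1 hold, with $\varepsilon\in(0,1)$ and $t\ge4k/\varepsilon$.*

*(a) A curvature-aware protocol with $d^2$ queries and tolerance $(\varepsilon/78\kappa d)^2/k$ has risk at most $\varepsilon$. With a quarter of this tolerance, each client may use $4d+10$ additional unlabeled features in place of $H$.*

*(b) Without curvature, exhaustive search over the batches of $O(dk\varepsilon^{-2}\log(2\kappa/\varepsilon))$ clients finds a rule of risk at most $\varepsilon$ with probability $0.99$.*

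The proof is in Appendix C.1. By part (b), the obstacle we prove below is not a shortage of information.

## 3 CURVATURE-FREE TRANSFER

Our algorithm applies when the population has no preferred direction outside $S$.

**Assumption 2.** *For every orthogonal $U$ that fixes $S$ pointwise, $(UHU^\top,x)$ has the same law as $(H,x)$.*

This covers isotropic features. It also covers curvatures with arbitrary random spectra and uniformly random eigenvectors, with the head determined by the compression of $H$ to $S$. Individual clients can be very anisotropic.

Fix an even integer $r\ge2$ and put
$$\delta=10^{-4}\varepsilon^2,\qquad m=\lfloor\delta t\rfloor,\qquad \Lambda=(10rd\kappa t/\varepsilon)^{4r}.$$
If $d\le2m$, no communication is needed. Otherwise the server grows a subspace $V$, starting from $\{0\}$.

**Client statistics:** Write the batch as $X\in\mathbb R^{t\times d}$ and $y\in\mathbb R^t$. Project the columns of $X$ onto the orthogonal complement of $XV=\{Xv:v\in V\}$. The result has a singular value decomposition
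$$X'=\sum_{j\le p}\sigma_ja_ju_j^\top,\qquad \sigma_1>\dots>\sigma_p>0,$$
where $u_j\in V^\perp$ and $p=\min\{t,d\}-\dim V$ almost surely. The client forms three projectors on $V^\perp$:
$$P_1=\sum_{j\le m}u_ju_j^\top,\qquad P_2=\sum_{j\le p}u_ju_j^\top,\qquad P_3=\frac{zz^\top}{|z|^2},\quad z=\sum_{j\le m}\frac{a_j^\top y}{\sigma_j}u_j .$$

**Server step:** The server queries the entries of $M=(\mathbb EP_1^{\otimes r},\mathbb EP_2^{\otimes r},\mathbb EP_3^{\otimes r})$ with tolerance $\Lambda^{-5}$. Let $\widehat M$ be the answers, clipped to $[-1,1]$.

For a skew-symmetric $J$, let $J\cdot M$ be the derivative at $s=0$ of rotating every index of $M$ by $e^{sJ}$. Write $v\wedge e=ve^\top-ev^\top$, and define a positive semidefinite matrix on $V^\perp$ by
$$v^\top\Gamma(M)v=\sum_i\|(v\wedge e_i)\cdot M\|^2, \tag{1}$$
where $(e_i)$ is any orthonormal basis of $V^\perp$. If the top eigenvalue of $\Gamma(\widehat M)$ exceeds $\Lambda^{-2}$, the server adds a top eigenvector to $V$ and repeats. Otherwise it stops.

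**Personalization:** A client builds $X$ from $t-1$ training features, with the test feature as row $t$. Let $\Pi$ project onto $XV+\operatorname{span}(a_1,\dots,a_m)$, or onto the column space of $X$ when $d\le2m$. The prediction is $\sum_{j<t}\Pi_{tj}y_j$.

## 4 ANALYSIS

The lower bound rests on two constructions. The first hides an exact linear relation in a tall matrix. We write $\mathbf 1$ for the all-ones vector.

**Proposition 2 (Moment matching).** *For each $r\ge1$ there is $c_1>0$ such that the following holds for every $R\ge1$ and all sufficiently large $k$. With $m=\lfloor c_1k^{1+2/r}\rfloor$, there is a law $\nu$ on $(m+R)\times k$ matrices $Z$ whose moments through degree $2r+1$ are those of a standard Gaussian matrix, and under which $Zw=\mathbf 1$ almost surely has a solution.*

For $B\in\mathbb R^{d\times k}$ with orthonormal columns, let $\mathsf P_B$ be the law of
$$G=ZB^\top+G'(I-BB^\top), \tag{2}$$
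where $Z\sim\nu$ and $G'$ is an independent standard Gaussian matrix.

Features formed from the rows of $G$ have singular curvature, so Proposition 1 would not apply to them. The second construction makes the curvature polynomially conditioned, while changing the batch law by a much smaller amount.

**Proposition 3 (Lifting).** *Let $\varepsilon\in(0,1)$, $R=\lceil6(r+1)/\varepsilon\rceil$ and $t\le m/2$. Fix a sufficiently large $k$ and let $d\to\infty$. There is a random map $\mathcal K$ from matrices $G$ to $t+1$ labeled samples, not depending on $B$, with the following property.*

*For every $B$, some population $\mathcal P_B$ satisfies Assumptions 1 and 2 with $S=\operatorname{range}B$, $\kappa=d^{1+\varepsilon}$ and $1\le x^\top Hx\le1+\varepsilon$. The law of $t+1$ samples from one random client of $\mathcal P_B$ is within total variation $O(d^{-(r+1)})$ of the law of $\mathcal K(G)$, $G\sim\mathsf P_B$.*

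These propositions are proved in Appendices C.2 and C.3.

**Theorem 1 (Cost of unknown curvature).** *For every integer $r\ge1$ and $\varepsilon\in(0,1)$ there are positive constants $c,C,k_0$ such that the following hold.*

*(a) Lower bound. Let $k\ge k_0$ and $t\le ck^{1+2/r}$. Let $d\ge d_0(k,r,\varepsilon)$ and $\kappa=d^{1+\varepsilon}$. Consider any randomized curvature-free protocol with*
$$N\le\exp(d^{c}),\qquad \tau\ge d^{-(r+1-\varepsilon)/2}.$$
*For some population satisfying Assumptions 1 and 2, and some valid answers, its expected risk is at least $1-\varepsilon$. On that population, predicting zero has risk at most $1+\varepsilon$.*

*(b) Upper bound. Let $r$ be even and $t\ge Ck^{1+2/r}$. For all $d$ and $\kappa$, the protocol of Section 3 has risk at most $\varepsilon$ on every population satisfying Assumptions 1 and 2. It uses at most $15k+1$ rounds, has cost $\Lambda^5$, and performs $\Lambda^{O(1)}$ operations of exact linear algebra.*

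The proofs are in Appendices C.4 and C.5.

Fix $\varepsilon\in(0,1/2)$ and a local sample size $t(k)\ge4k/\varepsilon$. Call $t(\cdot)$ *tractable* if there is a constant $C'$ such that, for all large $k$ and all $d,\kappa$, a protocol of cost at most $(2d\kappa)^{C'}$ has risk at most $\varepsilon$ under Assumptions 1 and 2.

**Corollary 1 (Threshold).**

*(a) With curvature, every such $t(\cdot)$ is tractable.*

*(b) Without curvature, $t(\cdot)$ is tractable if and only if $\liminf_{k\to\infty}\log t(k)/\log k>1$.*

*(c) Let $t=\lceil k^{1+\gamma}\rceil$ with $0<\gamma\le1$, fix a sufficiently large $k$, and let $\kappa=d^2\to\infty$. The least cost of a curvature-free protocol with risk at most $\varepsilon$ under Assumptions 1 and 2 is $d^{\Theta(1/\gamma)}$, with absolute constants in the exponent.*

In particular, $k\operatorname{polylog}k$ samples per client do not permit polynomial cost without curvature. The impossibility statements remain true if Assumption 2 is dropped, since the class only grows.

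## 5 DISCUSSION AND CONCLUSION

When the representation is learned, curvature is statistically dispensable, yet it can decide whether aggregation has polynomial cost. For invariant Gaussian populations, a client can make up for missing curvature with $O(d)$ unlabeled features or with a factor $k^{\Omega(1)}$ more labeled samples. A factor $k^{o(1)}$ is not enough.

The results have three limits. First, the lower bound concerns statistical queries and does not exclude every polynomial-time algorithm with access to raw batches. Second, it fixes $k$ before letting $d$ grow, which rules out a uniform polynomial bound but gives no estimate of $d_0$. Third, the algorithm relies on Assumption 2. We do not know whether $\operatorname{poly}(k)$ local samples permit polynomial cost under Assumption 1 alone.

## A NOTATION

We write $|\cdot|$ for the Euclidean norm of a vector. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the Euclidean norm of a tensor, and $\|\cdot\|_F$ is the Frobenius norm. The projector onto a subspace $V$ is $P_V$.

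In Appendices C.2–C.4, $m$ is as in Proposition 2 and $\ell=m+R$. Constants in C.3 and C.4 may depend on $k,r,\varepsilon$, but not on $d$ or $B$. Appendix C.5 uses the notation of Section 3.

## B RELATED WORK

**Shared representations.** Du et al. (2021) analyze empirical risk minimization. Aliakbarpour et al. (2024) give distribution-free statistical guarantees for classification with very few samples per task. The efficient methods of Tripuraneni et al. (2021) and Collins et al. (2021) assume isotropic features. Zhang et al. (2024) allow client-specific covariances by whitening with order $d$ local samples. Niu et al. (2024) allow small batches, but assume bounded condition numbers and place $Hx$, rather than $x$, in the shared subspace. Cai et al. (2026) obtain sharp statistical rates and list task-dependent covariances as a remaining challenge. The product of independent samples in Proposition 1(a) follows Duchi et al. (2022).

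**Lower bounds.** Embedding a moment-matching law in a hidden subspace is the method of Diakonikolas et al. (2017). Diakonikolas et al. (2023) extend it to singular laws, and our Lemma 2 is a matrix version of such results. Constructing the hidden law by duality is also established practice (Diakonikolas et al., 2021). Unknown covariance is known to carry a polynomial statistical-query cost in robust regression (Diakonikolas et al., 2019). Low-variance directions underlie computational gaps in sparse regression (Kelner et al., 2024; Buhai et al., 2024). The new ingredients here are Propositions 2 and 3.

**Algorithms.** Growing a subspace one direction at a time is familiar from multi-index learning (Chen et al., 2021). Our final predictor is a leave-one-out rule in the style of Forster & Warmuth (2002).

## C PROOFS

### C.1 PROOF OF PROPOSITION 1

For a $k$-dimensional subspace $V$, put
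$$b(V)=\min_{v\in V}(x-v)^\top H(x-v)\le\min\{2,\ \kappa|(I-P_V)x|^2\}.$$
Given the client, $y$ is a linear function of $P_V\phi$ plus independent Gaussian noise of variance $1+b$. Least squares on $V$ therefore has risk
$$b+\frac{(1+b)k}{t-k-1}\le\frac\varepsilon2+\frac{3b}2.$$
It suffices to find $V$ with $\mathbb Eb(V)\le\varepsilon/3$.

(a) For $s=1,2$, let $z_s=H^{-1}\phi_sy_s$. Given the client, these vectors are independent with mean $x$, and each coordinate has second moment at most $9$. So the entries of $z_1z_2^\top$ have second moment at most $81$, and their means form $\Omega=\mathbb Exx^\top$.

Clip each entry at $9/\sqrt\tau$ and rescale it to $[-1,1]$. The resulting query estimates that entry of $\Omega$ within $18\sqrt\tau$. Let $V$ be a top $k$-dimensional eigenspace of the symmetrized estimate $\widehat\Omega$. Then
$$\mathbb E|(I-P_V)x|^2=\langle P_S-P_V,\Omega\rangle\le\langle P_S-P_V,\Omega-\widehat\Omega\rangle\le26d\sqrt{k\tau}.$$
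For the stated tolerance this is $\varepsilon/(3\kappa)$.

With unlabeled data, let $W$ be the scatter matrix of $u=2d+5$ features and put $J=(u-d-1)W^{-1}$. The inverse Wishart moment formulas give $\mathbb EJ=H^{-1}$ and
$$\mathbb E[JHJ]=\frac{(u-1)(u-d-1)}{(u-d)(u-d-3)}H^{-1}\preceq2H^{-1}.$$
Using independent copies of $J$ in $z_1$ and $z_2$ doubles the error bound.

(b) There is a net of $(C\kappa/\varepsilon)^{dk}$ subspaces that contains some $V$ with $\|P_V-P_S\|^2\le\varepsilon/(24\kappa)$. Since $|x|^2\le2$, this $V$ has $b(V)\le\varepsilon/12$.

For each $V$ in the net, a client's residual sum of squares has conditional law $(1+b(V))\chi^2_{t-k}$. After division by $t-k$, it is subexponential with an absolute constant. Bernstein's inequality and a union bound estimate every $\mathbb Eb(V)$ within $\varepsilon/12$. The empirical minimizer then has $\mathbb Eb\le\varepsilon/4$. ∎

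### C.2 PROOF OF PROPOSITION 2

Let $\mathcal V$ be the set of $\ell\times k$ matrices $Z$ whose first $m$ rows have rank $k$ and for which $Zw=\mathbf 1$ is solvable. The first $m$ rows then determine $w$.

**Lemma 1.** *For sufficiently small $c_1=c_1(r)$ and large $k$, every nonzero polynomial of degree at most $2r+1$ that is nonnegative on $\mathcal V$ has positive Gaussian mean.*

*Proof.* Write $Z=\ell^{-1/2}\mathbf 1z^\top+Z'$, where the columns of $Z'$ are orthogonal to $\mathbf 1$. Regard $Z'$ as an $n\times k$ matrix, with $n=\ell-1$.

*Step 1: moving an eigenvalue to zero.* We claim that, with probability tending to one, a Gaussian $Z'$ has the same values of $\operatorname{tr}[(Z'^\top Z')^j]$, $j\le r$, as some matrix of rank less than $k$.

Let $u_1,\dots,u_k$ be the eigenvalues of $(Z'^\top Z'-nI)/\sqrt{nk}$. Since $k\to\infty$ and $k/n\to0$, their empirical law converges to the semicircle law on $[-2,2]$ (Bai & Yin, 1988). A zero singular value corresponds to $u=-\rho$, where $\rho=\sqrt{n/k}$. For large $k$ we have $\rho>1$ and $\rho^r\le(2c_1)^{r/2}k$.

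Fix distinct $v_1,\dots,v_r\in(-1,1)$. The matrix $J_0=(jv_b^{j-1})_{j,b\le r}$ is invertible. Choose $\iota>0$ with the following two properties:

- The intervals $[v_b-2\iota,v_b+2\iota]$ are disjoint and lie in $(-1,1)$.
- If each column $b$ of a matrix $J$ is an average of vectors $(ju^{j-1})_{j\le r}$ with $u$ in the $b$th interval, then $\|J_0^{-1}J-I\|_{\infty\to\infty}\le1/2$.

For some $c_2(r)>0$, with probability tending to one, each interval $[v_b-\iota,v_b+\iota]$ contains more than $g=\lceil c_2k\rceil$ eigenvalues. Select $g$ indices $I_b$ from each interval, and one further index $a_0$ from the first. For $h\in[-\iota,\iota]^r$ and $j\le r$, define
$$F_j(h)=\frac1g\sum_b\sum_{a\in I_b}\big[(u_a+h_b)^j-u_a^j\big],\qquad f_j=\frac{u_{a_0}^j-(-\rho)^j}{g}.$$
For small $c_1$ and large $k$ we have $\|J_0^{-1}f\|_\infty\le\iota/2$. Then $h\mapsto h-J_0^{-1}(F(h)-f)$ maps the cube into itself and is a contraction with constant $1/2$. Its fixed point solves $F(h)=f$.

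Move $u_{a_0}$ to $-\rho$ and shift each group $I_b$ by $h_b$. The first $r$ power sums are unchanged, and all values remain at least $-\rho$. This proves the claim.

*Step 2: symmetrization.* Let $p\ge0$ on $\mathcal V$ have degree at most $2r+1$ and nonpositive Gaussian mean. We show that $p=0$.

If $Z'w=0$ for some $w\ne0$, then $Z$ belongs to the linear space $\{Z:Zw\in\mathbb R\mathbf 1\}$. A generic element of this space lies in $\mathcal V$. Thus $p\ge0$ whenever $Z'$ is rank deficient.

Let $\bar p(Z')$ be the average of $p$ over Gaussian $z$ and over left and right orthogonal transformations of $Z'$. It is a symmetric polynomial of degree at most $r$ in the squared singular values. It therefore depends only on their first $r$ power sums. By Step 1, $\Pr(\bar p<0)\to0$, uniformly in $p$.

On the other hand, a Gaussian polynomial $q$ of degree at most $s$ satisfies $\|q\|_4\le3^{s/2}\|q\|_2$ by hypercontractivity. Hölder's inequality then gives $\|q\|_2\le3^s\|q\|_1$. If $q\ne0$ and $\mathbb Eq\le0$, then $\mathbb Eq_-\ge\|q\|_1/2$, so Cauchy–Schwarz gives $\Pr(q<0)\ge9^{-s}/4$.

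It follows that $\bar p=0$ for large $k$. By continuity and nonnegativity, $p$ vanishes whenever $Z'$ is rank deficient. In particular it vanishes whenever one column of $Z'$ is zero. Every monomial of $p$ must then involve all $k$ columns of $Z'$. Since $k>2r+1$, we conclude that $p=0$. ∎

**Construction of $\nu$.** Let $\gamma_w=N(w/|w|^2,\ I-ww^\top/|w|^2)$, a law on the hyperplane $\{z:z^\top w=1\}$. For $0\le j\le R$, let $\mathcal R_j$ be the Markov kernel on $\mathcal V$ that keeps the first $m+j$ rows and redraws the others independently from $\gamma_w$. Then $\mathcal R_R$ is the identity and $\mathcal R_i\mathcal R_j=\mathcal R_{\min(i,j)}$.

Let $\mathfrak m(Z)$ list the monomials of degree at most $2r+1$, including the constant. Let $\mathfrak m_0$ be its Gaussian mean. By Lemma 1 and separation, $\mathfrak m_0$ lies in the interior of the convex cone generated by $\mathfrak m(\mathcal V)$. Hence
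$$\mathfrak m_0=\sum_i\pi_i\,\mathfrak m(Z_i)$$
for finitely many $Z_i\in\mathcal V$, where all $\pi_i>0$ and the vectors $\mathfrak m(Z_i)$ span the whole space.

For $p_0\ge0$ and weights $\pi'$, set
$$\nu'=\sum_i\pi_i'\,\delta_{Z_i},\qquad \nu=(1-Rp_0)\nu'+p_0\sum_{j<R}\nu'\mathcal R_j .$$
The linear map from $\pi'$ to the moments of $\nu$ is continuous in $p_0$ and surjective at $p_0=0$. For a small $p_0\in(0,1/(R+1)]$, some positive $\pi'$ near $\pi$ therefore gives moments $\mathfrak m_0$. The constant monomial shows that $\nu$ is a probability law. ∎

We will use two more properties of this law.

- It is a finite mixture of Gaussians with covariance at most $I$, and its first $m$ rows take finitely many values.
- Each $\nu\mathcal R_j$ is a convex combination of the laws $\nu'\mathcal R_i$. Consequently,
$$\nu\mathcal R_j\le\nu/p_0. \tag{3}$$

### C.3 PROOF OF PROPOSITION 3

We add a small full-rank term to the curvature. We then cancel its effect on the batch law by randomizing the weights of the last $R$ rows.

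Put $T=t+1$ and $\eta=d^{-\varepsilon/6}$, so that $\eta^R\le d^{-(r+1)}$. Let $C_w=\mathbb E_{z\sim\gamma_w}zz^\top$. This matrix is positive definite and satisfies $w^\top C_ww=1$.

**Clients.** Given $Z\in\mathcal V$, form $G$ as in (2) and call its rows $g_i$. For $a\in[0,1]^R$ and $\theta\ge0$, define
$$x=Bw,\qquad H=\frac1m\sum_{i\le m}g_ig_i^\top+\sum_{j\le R}a_jg_{m+j}g_{m+j}^\top+\theta\,(I-BB^\top+BC_wB^\top). \tag{4}$$
Since $g_i^\top x=1$ for every $i$, we have $x^\top Hx=1+\sum_ja_j+\theta$.

Let $\mathsf U$ be uniform on $\{0,\eta,\dots,R\eta\}$. Set
$$\mathsf U_j=\mathsf U^{\otimes j}\otimes\delta_0^{\otimes(R-j)},\qquad \beta=n_\eta^{-1}\sum_{j=0}^R\eta^j\mathsf U_j,\qquad n_\eta=\sum_{j=0}^R\eta^j.$$
The *baseline* model has $\theta=0$ and $(Z,a)\sim\nu\otimes\beta$. Its $T$ samples can be written as
$$X=\frac{\Xi G_0}{\sqrt m}+\sum_j\sqrt{a_j}\,\zeta_jg_{m+j}^\top,\qquad y=\frac{\Xi\mathbf 1}{\sqrt m}+\sum_j\sqrt{a_j}\,\zeta_j+\xi. \tag{5}$$
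Here $G_0$ holds the first $m$ rows of $G$, and $\Xi\in\mathbb R^{T\times m}$ and $\zeta_j,\xi\in\mathbb R^T$ are independent standard Gaussians. Equation (5) defines $\mathcal K$, which does not involve $B$.

**Reduction to fixed dimension.** For general $\theta$, let $Y=XB$ and
$$K=\Xi\Xi^\top/m+\sum_ja_j\zeta_j\zeta_j^\top+\theta I.$$
Given $(Z,K,Y)$, the coordinates of $X$ in $S^\perp$ are independent $N(0,K)$ columns, and $y=Yw+\xi$. Let $Z_0$ be the first $m$ rows of $Z$. Since $Z_0$ determines $w$, it suffices to compare laws of $(Z_0,K,Y)$.

Given $(Z,a)$, the pair $(K,Y)$ is a sum of the independent terms
$$\Big(\frac{\Xi\Xi^\top}m,\frac{\Xi Z_0}{\sqrt m}\Big),\qquad \big(a_j\zeta_j\zeta_j^\top,\sqrt{a_j}\,\zeta_jz_{m+j}^\top\big)\ \ (j\le R),\qquad \big(\theta I,\sqrt\theta\,\Xi'C_w^{1/2}\big), \tag{6}$$
where $z_i$ are the rows of $Z$ and $\Xi'\in\mathbb R^{T\times k}$ is standard Gaussian.

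Split $\Xi$ along the column space of $Z_0$ and its orthogonal complement. The Wishart density shows that the first term of (6) has density
$$f(K,Y)\propto e^{-m\operatorname{tr}K/2}\det\big(K-Y(Z_0^\top Z_0)^{-1}Y^\top\big)^{(m-k-T-1)/2}$$
where the matrix in the determinant is positive definite, and density zero elsewhere.

For large $k$ the exponent exceeds $2(R+1)^2$. All derivatives of $f$ through that order are then continuous and integrable. Write $\|f\|_{(n)}$ for the sum of the $L^1$ norms of the derivatives of order at most $n$. These norms are bounded over the finitely many values of $Z_0$.

**Taylor expansion.** Let $A_{z,a}$ and $L_\theta$ denote convolution with the second and third types of term in (6). They contract every $\|\cdot\|_{(n)}$ and commute with differentiation. An operator error $O(e)$ will mean norm $O(e)$ from $\|\cdot\|_{(n+2R+2)}$ to $\|\cdot\|_{(n)}$.

Expand $A_{z,a}$ in $\sqrt a$ with integral remainder. Odd powers vanish under $\zeta\mapsto-\zeta$, so
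$$A_{z,a}=\sum_{i=0}^Ra^i\mathcal D_{z,i}+O\big((1+|z|)^{2R+2}a^{R+1}\big)$$
for constant-coefficient differential operators $\mathcal D_{z,i}$. In particular,
$$\mathcal D_{z,1}=-\partial_I+\tfrac12\sum_{s\le T}(z^\top\nabla_{Y_s})^2,$$
where $\partial_I$ differentiates in $K$ along $I$, and $Y_s$ is row $s$ of $Y$.

The average $\mathcal D=\mathbb E_{z\sim\gamma_w}\mathcal D_{z,1}$ is exactly the generator of the semigroup $L_\theta$. Thus
$$L_\theta=\sum_{i=0}^R\frac{(\theta\mathcal D)^i}{i!}+O(\theta^{R+1}). \tag{7}$$

Solve the Vandermonde system $\sum_{i=0}^Rb_ii^j=1_{\{j=1\}}$ for $0\le j\le R$. The signed measure $\Delta=\eta^{-1}\sum_ib_i\delta_{i\eta}$ has total mass zero, and
$$\widetilde{\mathcal D}:=\int\mathbb E_{z\sim\gamma_w}A_{z,a}\,\Delta(da)=\mathcal D+O(\eta^R). \tag{8}$$

**Cancellation.** Take $\theta=\eta^3$. Define a signed measure on $(Z,a)$ by
$$\mu=\nu\otimes\beta+\frac1{n_\eta}\sum_{j=0}^{R-1}\sum_{i=1}^{R-j}\eta^j\frac{(-\theta)^i}{i!}\,(\nu\mathcal R_j)\otimes\big(\mathsf U^{\otimes j}\otimes\Delta^{\otimes i}\otimes\delta_0^{\otimes(R-j-i)}\big).$$
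Its total mass is one. By (3), the $(j,i)$ term is bounded in absolute value by
$$O(\eta^{j+2i})\,\nu\otimes\mathsf U_{j+i}\le O(\eta)\,\nu\otimes\beta.$$
For large $d$, therefore, $\mu$ is a probability law and $\mu\le2\,\nu\otimes\beta$.

Consider component $j$ of the baseline, which has weight $\eta^j/n_\eta$. Its rows after $m+j$ have weight zero, so we may replace $\nu$ by $\nu\mathcal R_j$ in it. Given the first $m+j$ rows and the first $j$ weights, its density for $(K,Y)$ is
$$f_j=A_{z_{m+1},a_1}\cdots A_{z_{m+j},a_j}f.$$
Under $\mu$ with $\theta=\eta^3$, the terms indexed by $j$ replace $f_j$ with
$$L_\theta\sum_{i=0}^{R-j}\frac{(-\theta\widetilde{\mathcal D})^i}{i!}f_j=f_j+O(\theta^{R-j+1}+\eta^R)\quad\text{in }L^1 .$$
This follows from (7) and (8), using at most $2(R+1)^2$ derivatives of $f$. Multiply by $\eta^j/n_\eta$ and sum over $j$. The resulting total variation distance from the baseline is $O(\eta^R)$.

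**Normalization.** Draw the client (4) with $(Z,a)\sim\mu$ and $\theta=\eta^3$. Condition on $\|G\|_F^2\le2\ell d$, an event that fails with probability $e^{-\Omega(d)}$. Since $w$ takes finitely many values, there are constants $c',C'>0$ with
$$c'd^{-\varepsilon/2}I\preceq H\preceq C'dI.$$
Multiply all features by the deterministic factor $(c'd^{-\varepsilon/2})^{-1/2}$ and divide the heads by it. Apply the same feature scaling in $\mathcal K$.

For large $d$, this gives $I\preceq H\preceq d^{1+\varepsilon}I$ and $1\le x^\top Hx\le1+O(\eta)$. Both the construction and the conditioning event are invariant under orthogonal maps that fix $S$ pointwise. This defines $\mathcal P_B$. ∎

### C.4 PROOF OF THEOREM 1(a)

Let $\mathsf Q$ be the standard Gaussian law on $\mathbb R^{\ell\times d}$, and put $\tau_0=d^{-(r+1-\varepsilon)/2}$.

**Lemma 2.** *For large $d$, every measurable $f:\mathbb R^{\ell\times d}\to[-1,1]$ and uniformly random $B$ satisfy*
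$$\Pr_B\big(|\mathbb E_{\mathsf P_B}f-\mathbb E_{\mathsf Q}f|>\tau_0/2\big)\le\exp\big(-d^{\varepsilon/(3r+3)}\big).$$

*Proof.* Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^{\ell\times k}$, and define
$$F(\rho)=\sum_{\alpha\ne0}\rho^{|\alpha|}(\mathbb E_\nu h_\alpha)^2,\qquad 0\le\rho<1.$$
Mehler's formula states that
$$\sum_\alpha\rho^{|\alpha|}h_\alpha(Z)^2=(1-\rho^2)^{-\ell k/2}\exp\big(\rho\|Z\|_F^2/(1+\rho)\big).$$
Since $\mathbb E_\nu e^{\|Z\|_F^2/4}<\infty$, Minkowski's inequality gives $F(\rho)=O((1-\rho^2)^{-\ell k/2})$. Moment matching then gives $F(\rho)=O(\rho^{2r+2})$ for $\rho\le1/2$.

For $s<1$, replace $Z$ by $sZ+\sqrt{1-s^2}Z_1$, with $Z_1$ an independent Gaussian matrix. The resulting law of $G$ has a density with respect to $\mathsf Q$, namely
$$q_B(G)=\sum_\alpha s^{|\alpha|}(\mathbb E_\nu h_\alpha)\,h_\alpha(GB)\in L^2(\mathsf Q).$$
Take a singular value decomposition of $B^\top B'$, and put $\rho=\|B^\top B'\|$. Hermite components of $GB$ and $GB'$ of different degrees are orthogonal. Those of degree $j$ have correlation at most $\rho^j$. Hence
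$$|\langle q_B-1,q_{B'}-1\rangle|\le F(\rho).$$

Let $\mathcal A$ be the set of $B$ with $\mathbb E_{\mathsf P_B}f-\mathbb E_{\mathsf Q}f>\tau_0/2$, and suppose it has measure $\omega>0$. Apply Cauchy–Schwarz to the average of $q_B-1$ over $\mathcal A$. Then let $s\uparrow1$, using the lower semicontinuity of total variation under weak convergence. For any $\rho_0\in(0,1)$ we obtain
$$\frac{\tau_0^2}4\le\mathbb E[F(\rho)\mid B,B'\in\mathcal A]\le F(\rho_0)+\omega^{-2}\sqrt{\mathbb EF(\rho)^2\,\Pr(\rho>\rho_0)}, \tag{9}$$
where $B$ and $B'$ are independent and uniform.

Choose $\rho_0=d^{-1/2+\varepsilon/(4r+4)}$. We bound the three quantities on the right.

- We have $F(\rho_0)=O(d^{-(r+1)+\varepsilon/2})=o(\tau_0^2)$.
- Each entry of $B^\top B'$ is distributed as a coordinate of a uniform unit vector. So $\Pr(\rho>\rho_0)\le2k^2e^{-d\rho_0^2/(2k^2)}$.
- We have $1-\rho^2\ge\det(I-B'^\top BB^\top B')$. This determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}((d-k-i+1)/2,k/2)$ variables, $i\le k$. Each fixed negative moment stays bounded as $d\to\infty$, so $\mathbb EF(\rho)^2=O(1)$.

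Now (9) gives $\omega\le\exp(-\Omega(d^{\varepsilon/(2r+2)}))$. Apply the same argument to $-f$. ∎

**Uninformative answers.** Take $c=\min\{\varepsilon c_1/4,\ \varepsilon/(4r+4)\}$, so that $t\le\varepsilon m/2$ for large $k$. Call the law of $\mathcal K(G)$ with $G\sim\mathsf Q$ the *null*.

Fix the protocol's randomness and answer each query with its null mean. This determines at most $N$ queries and a rule $A$, none of which depends on $B$. Put $L=\log d$, and consider one more function of $T=t+1$ samples:
$$f_0=\min\{(y_T-A)^2,L\}/L.$$
Here $A$ receives the first $t$ samples and the last feature.

Compose these $N+1$ functions with $\mathcal K$ and apply Lemma 2. By Proposition 3, for a $1-o(1)$ fraction of $B$, all their means under $\mathcal P_B$ are within $\tau_0$ of their null means. For such $B$ the answers are valid, and
$$1+\operatorname{risk}(A)=\mathbb E(y_T-A)^2\ge\mathbb E_{\rm null}\min\{(y_T-A)^2,L\}-L\tau_0. \tag{10}$$

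**Prediction under the null.** Let $v$ be the component of the last row of $\Xi$ orthogonal to its first $t$ rows. Under the null, given $(\Xi,\zeta,a)$, the columns of $X$ in (5) are independent $N(0,K)$.

Flip the signs of $v$ and $\xi_T$ while keeping $X$ fixed. This preserves $K$, the training labels and the joint law. It reverses the sign of
$$W=v^\top\mathbf 1/\sqrt m+\xi_T,$$
and it leaves $y_T-W$ and $A$ unchanged. For every real $b$,
$$\tfrac12\min\{(W-b)^2,L\}+\tfrac12\min\{(W+b)^2,L\}\ge\min\{W^2,L/2\}.$$
The law of $W$ does not depend on $d$, and $\mathbb EW^2=2-t/m$. Therefore (10) gives $\operatorname{risk}(A)\ge1-t/m-o(1)$.

Finally, for each $B$, answer with the null mean whenever it is valid and with the true mean otherwise. Average over $B$ and the protocol's randomness. For large $d$, some $B$ gives expected risk at least $1-\varepsilon$. The zero predictor has risk $\mathbb Ex^\top Hx\le1+\varepsilon$. ∎

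### C.5 PROOF OF THEOREM 1(b)

Choose $C$ so that $m\ge C_1k^{1+2/r}$, where $C_1=C_1(r,\varepsilon)\ge16$ is sufficiently large. Suppose first that $d>2m$, and put $D=\dim V^\perp$. While $\dim V\le15k$, we have $p\ge m$ and $D\ge3k$.

For unit vectors $v,e$, the action of $v\wedge e$ on tensors of order $2r$ has norm at most $2r$. So if $M$ and $M'$ have entries in $[-1,1]$ that differ by at most $h$, then
$$\|\Gamma(M)-\Gamma(M')\|\le24r^2d^{2r+1}h\le\Lambda h. \tag{11}$$

**Lemma 3 (Progress).** *The server adds at most $15k$ directions.*

*Proof.* Choose an orthonormal basis of $S$ of the form $b_i=\cos\theta_i\,v_i+\sin\theta_i\,w_i$, where the $\theta_i$ are the principal angles to $V$. The $v_i\in V$ and $w_i\in V^\perp$ that occur are orthonormal. Put $\alpha=\Lambda^{-6}$ and $W=\operatorname{span}\{w_i:\sin\theta_i\ge\alpha\}$. We first show that an added direction is close to $W$.

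*Removing small angles.* Let $O$ rotate $b_i$ to $v_i$ within their plane whenever $\sin\theta_i<\alpha$, and fix the orthogonal complement of these planes. Then $\|O-I\|\le2\alpha$ and $OS\subset V\oplus W$. Let $M'$ be the tensors of the rotated population $(OHO^\top,Ox)$.

The covariance $\Sigma$ of $(\phi,y)$ has condition number at most $40\kappa$, because $|x|^2\le2$. Centered Gaussians satisfy
$$\mathrm{TV}\big(N(0,\Sigma),N(0,\Sigma')\big)\le\tfrac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$$
(Devroye et al., 2018). The rotation thus changes the batch law by at most $240t\kappa\alpha\sqrt{d+1}$ in total variation. Each entry of $M$ changes by at most $\Lambda\alpha$. By (11),
$$\|\Gamma(\widehat M)-\Gamma(M')\|\le2\Lambda^{-4}. \tag{12}$$

*The eigenvector.* Let $W'=(V\oplus W)^\perp$. By Assumption 2, $M'$ is invariant under the orthogonal group of $W'$. Hence $\Gamma(M')$ is block diagonal on $W\oplus W'$ and equals $\lambda_0I$ on $W'$, for some $\lambda_0\ge0$.

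In (1), terms with both vectors in $W'$ vanish. Summing over orthonormal bases gives
$$\lambda_0\dim W'=\sum_{u\in W'}\sum_{e\in W}\|(u\wedge e)\cdot M'\|^2\le k\|\Gamma(M')\|.$$
Since $\dim W'\ge2k$, we get $\lambda_0\le\|\Gamma(M')\|/2$.

Let $v$ be the added unit eigenvector, with eigenvalue $\lambda>\Lambda^{-2}$. By (12), $\lambda-\lambda_0\ge\lambda/4$. Also,
$$(\lambda-\lambda_0)P_{W'}v=P_{W'}\big(\Gamma(\widehat M)-\Gamma(M')\big)v.$$
It follows that $|P_{W'}v|\le8\Lambda^{-2}$.

*The potential.* Let $B$ have columns $b_i$, put $E=P_{V^\perp}B$, and define $\Psi=\det(\Lambda^{-14}I+E^\top E)$. Adding $v$ subtracts $E^\top vv^\top E$ inside the determinant. This multiplies $\Psi$ by
$$\Lambda^{-14}\,v^\top(\Lambda^{-14}I+EE^\top)^{-1}v\le\Lambda^{-14}\alpha^{-2}+64\Lambda^{-4}\le\Lambda^{-1}.$$
Since $\Lambda^{-14k}\le\Psi\le2^k$, there are at most $15k$ additions. ∎

**Lemma 4 (Stopping).** *When the server stops,*
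$$\frac1t\,\mathbb E|(I-\Pi)Xx|^2\le\frac{256k}{\delta^2m}+\sqrt{60\delta}.$$

*Proof. Near invariance.* By (11), $\|\Gamma(M)\|^{1/2}\le2/\Lambda$. So each plane rotation of $V^\perp$ moves $M$ by at most $2\pi/\Lambda$. Every rotation is a product of at most $D/2$ plane rotations. Thus
$$\|M-\overline M\|\le4d/\Lambda,$$
where $\overline M$ is the average of $M$ over rotations. Its components are the moment tensors of uniformly random projectors of ranks $m$, $p$ and $1$.

Let $B'$ be an orthonormal basis of $P_{V^\perp}S$. For a projector $P$ of rank $j$, put
$$\mathcal L(P)=\frac DjB'^\top PB'-\frac{\operatorname{tr}P}jI.$$
For uniform $P$ and a fixed unit vector $v$, there is an absolute $c_0>0$ such that
$$\Pr\big(\big|\tfrac Dj|Pv|^2-1\big|>s\big)\le2e^{-c_0j\min(s,s^2)}$$
(Dasgupta & Gupta, 2003). A net of size $9^k$ then gives $\mathbb E\operatorname{tr}[\mathcal L(P)^r]\le k(C_rk/j)^{r/2}$ for $j\ge k$.

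The quantity $\operatorname{tr}[\mathcal L(P)^r]$ is a linear functional of $P^{\otimes r}$ with norm at most $(2d)^rd^{r/2}$. Since $r$ is even, Markov's inequality gives, for $a=1,2$,
$$\Pr\big(\|\mathcal L(P_a)\|>\tfrac12\big)\le2^r\Big[k(C_rk/m)^{r/2}+(2d)^rd^{r/2}\,\frac{4d}\Lambda\Big]\le\delta.$$
In the same way, contracting $\mathbb EP_3^{\otimes r}$ with $B'B'^\top\otimes I^{\otimes(r-1)}$ gives $D\,\mathbb E\operatorname{tr}(B'^\top P_3B')\le2k$.

*Five events.* These bounds control every vector of $P_{V^\perp}S$ at once. They therefore apply to $x'=P_{V^\perp}x$, however it depends on the client. Put $s=|x'|^2/D$ and $h=|P_1x'|$. Each of the following holds with probability at least $1-\delta$:
$$h^2\ge ms/2,\qquad |P_2x'|^2\le2ts,\qquad |P_3x'|^2\le2ks/\delta. \tag{13}$$

We have $z=P_1x'+e$, where $e=\sum_{j\le m}\sigma_j^{-1}(a_j^\top\xi)u_j$. Given $(H,x,X)$, the variables $a_j^\top\xi$ are independent standard Gaussians. So each of the following also holds with probability at least $1-\delta$:
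$$|e|^2\le\frac m{\delta\sigma_m^2},\qquad |e^\top P_1x'|\le\frac h{\sqrt\delta\,\sigma_m}. \tag{14}$$

*The remaining signal.* Assume (13) and (14), and put $\omega=\sigma_m^2h^2/m$. If $\omega>4/(\delta m)$, then (14) gives
$$z^\top x'\ge h^2/2,\qquad |z|^2\le2h^2\big(1+1/(\delta\omega)\big).$$
Combining these with (13),
$$\frac{h^2\min\{1,\delta\omega\}}{16}\le|P_3x'|^2\le\frac{4kh^2}{\delta m}.$$
We may assume $64k<\delta m$, so $\omega\le64k/(\delta^2m)$. The same bound is immediate if $\omega\le4/(\delta m)$. Hence
$$|(I-\Pi)Xx|^2=\sum_{j>m}\sigma_j^2(u_j^\top x')^2\le2\sigma_m^2ts\le4t\omega\le\frac{256tk}{\delta^2m}.$$

The exceptional event has probability at most $5\delta$, and $\mathbb E(|Xx|^2/t)^2\le12$. By Cauchy–Schwarz, it contributes at most $\sqrt{60\delta}$. ∎

**Risk.** The projector $\Pi$ has rank at most $2m$, does not use the labels, and is equivariant under permutations of the samples. The vector of leave-one-out prediction errors is
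$$\Pi y-\operatorname{diag}(\Pi)y-Xx=-(I-\Pi)Xx+\Pi\xi-\operatorname{diag}(\Pi)y.$$
We have $\mathbb E|\Pi\xi|^2\le2m$. Since $\sum_i\Pi_{ii}^4\le2m$ and $\mathbb Ey_i^4\le27$, we also have $\mathbb E\sum_i\Pi_{ii}^2y_i^2\le\sqrt{54mt}$.

By exchangeability, the risk is the expected squared norm of the error vector divided by $t$. Lemma 4 and $m\le\delta t$ bound it by
$$3\Big[\frac{256k}{\delta^2m}+\sqrt{60\delta}+2\delta+\sqrt{54\delta}\Big]\le\varepsilon.$$
If $d\le2m$, then $(I-\Pi)Xx=0$ and the same bound holds.

By Lemma 3, the protocol makes at most $3d^{2r}(15k+1)\le\Lambda$ queries. Each step is a linear-algebra operation of size $\Lambda^{O(1)}$. ∎

### C.6 PROOF OF COROLLARY 1

Part (a) is Proposition 1(a).

For (b), suppose the lower limit exceeds one. For some even $r$, we have $t(k)\ge Ck^{1+2/r}$ for all large $k$. Discard the surplus samples and apply Theorem 1(b). The cost is polynomial in $d\kappa$.

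Otherwise, for every $r$ there are arbitrarily large $k$ with $t(k)\le ck^{1+2/r}$. Given a proposed exponent $C'$, choose $r$ with $(r+1-\varepsilon)/2>(2+\varepsilon)C'$. At $\kappa=d^{1+\varepsilon}$ and large $d$, Theorem 1(a) then forces risk at least $1-\varepsilon>\varepsilon$.

For (c), apply Theorem 1(a) with $r=\lceil2/\gamma\rceil-1$. This gives cost at least $d^{3/(4\gamma)}$. Apply Theorem 1(b) with the least even $r>2/\gamma$, which is at most $4/\gamma$. This gives cost $O(d^{240/\gamma})$. ∎
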